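# A Sharp Contraction Threshold for Asynchronous Coordinate Updates with Sub-Weibull Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how contractive an operator must be, in a Hilbert norm, for its $n$ coordinates to be safely updated in any order. The classical maximum norm theory requires a contraction modulus below $1/\sqrt n$. We prove that the critical modulus is $(\pi/2+o(1))/\ln n$. Below this threshold, the iteration converges for every nonlinear operator, every update order and arbitrary computation delays, and it is robust to additive errors. Above it, cyclic updates of a linear operator can diverge. The same threshold governs high probability bounds for random coordinate updates. Below it, sub-Weibull errors yield sub-Weibull iterates, with no assumption on the expansion caused by partial updates. Above it, no bound polylogarithmic in the inverse failure probability holds in general.

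## I. Introduction

Many algorithms in optimization and learning compute a fixed point of an operator $\mathcal T=(\mathcal T_1,\dots,\mathcal T_n)$ whose coordinates are assigned to different agents. The agents work at different speeds, so coordinates are refreshed in an irregular order and from outdated information. This is a difficulty because a contraction, applied to only some coordinates, can move the iterate away from its fixed point.

Two theories address this difficulty. The first allows arbitrary orders and delays, but requires contractiveness in a weighted maximum norm [2]–[4]. If we only know that $\mathcal T$ is $\zeta$-contractive in a Hilbert norm, it applies when $\zeta<1/\sqrt n$. The second works in Hilbert norms and allows any $\zeta<1$, but requires the coordinates to be drawn at random [5]–[8]. Between the two are results for orders that visit each coordinate once per sweep. These use step-sizes that vanish or scale like $1/n$ [9].

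The gap between these theories also limits the analysis of random updates. Bastianello, Madden, Carli and Dall'Anese [1] study iterations of the form

$$
x_i^{\ell+1}=\begin{cases}\mathcal T_i x^\ell+e_i^{\ell+1}&\text{with probability }p_i,\\ x_i^\ell&\text{otherwise,}\end{cases}\tag{1}
$$

with sub-Weibull errors. They seek bounds that hold with probability $1-\delta$ and grow like a power of $\log(1/\delta)$. Their bound for contractions [1, Proposition 3] assumes that products of the random expansion factors are themselves sub-Weibull. Such a property involves every finite order of updates that has positive probability. Both lines of work therefore lead to the same question: *for which $\zeta$ is every order of updates stable?*

**Contributions.**

1. We prove that the critical contraction modulus is
$$
\zeta_n^\star=\Big(\frac\pi2+o(1)\Big)\frac1{\ln n}.
$$
The result covers nonlinear operators, blocks of any dimension, arbitrarily uneven update frequencies and unbounded computation delays. To first order, none of these is worse than cyclic updates of a linear map.
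2. Below the threshold we give a pathwise error bound, with geometric decay and arbitrary additive errors. We also prove convergence under the explicit condition $\zeta\le 1/(4\log_2(8n))$, for every $n$ and every step-size in $(0,1]$.
3. We show that the same asymptotic threshold decides whether (1) admits sub-Weibull bounds for all $\zeta$-contractions.

To the best of our knowledge, $\zeta<1/\sqrt n$ was the best previous condition on the Hilbert modulus for arbitrary orders, even for linear maps without delays.

**Organization.** Section II fixes notation and Section III describes the framework. Sections IV and V present the worst-case and high probability results. The proofs are in the appendices.

## II. Preliminaries

### A. Operators

Let $\mathbb H=\mathbb H_1\oplus\dots\oplus\mathbb H_n$, $n\ge2$, be a direct sum of real Hilbert spaces, with $\|x\|^2=\sum_i\|x_i\|^2$. An operator $\mathcal T:\mathbb H\to\mathbb H$ is *$\zeta$-contractive*, $\zeta\in(0,1)$, if
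$$
\|\mathcal Tx-\mathcal Ty\|\le\zeta\|x-y\|\qquad\text{for all }x,y\in\mathbb H .
$$
We denote its unique fixed point by $\bar x$.

### B. Probability

Following [1], [17], we write $X\sim\mathrm{subW}(\theta,\nu)$ if
$$
\|X\|_k:=\mathbb E[|X|^k]^{1/k}\le\nu k^\theta\qquad\text{for all real }k\ge1 .
$$
By Minkowski's inequality, a combination of such variables with nonnegative weights of total $W$ is $\mathrm{subW}(\theta,W\nu)$. No independence is needed.

## III. Motivation and Framework Development

### A. Motivating example: agents and a coordinator

A coordinator stores $x$. Agent $i$ repeatedly downloads $x$, computes $\mathcal T_ix$ and uploads the result. Meanwhile, the other agents may change their coordinates any number of times.

Suppose for instance that $\mathcal Tx=Gx+c$, where $G$ is a Hadamard matrix scaled to have entries $\pm\zeta/\sqrt n$. This operator is $\zeta$-contractive, but its modulus in every weighted maximum norm is at least $\zeta\sqrt n$. Maximum norms ignore the cancellation among many weak couplings of mixed sign. We want to know how much of this cancellation survives asynchrony.

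### B. Asynchronous operator framework

**Assumption 1 (Schedule).** Each coordinate $i$ has infinite sequences of integer *read times* and *write times*
$$
0\le r_{i,1}<w_{i,1}\le r_{i,2}<w_{i,2}\le\cdots .
$$

Given $x^0$ and errors $e^\ell\in\mathbb H$, with $e^0=0$, we study

$$
x_i^\ell=\begin{cases}\mathcal T_ix^{r_{i,k}}+e_i^\ell&\text{if }\ell=w_{i,k}\text{ for some }k,\\ x_i^{\ell-1}&\text{otherwise.}\end{cases}\tag{2}
$$

Several coordinates may be written simultaneously. No bound is imposed on the delays $w_{i,k}-r_{i,k}$ or on the relative update frequencies. Iteration (1) is the *delay-free* case $w_{i,k}=r_{i,k}+1$.

**Definition 1 (Critical modulus).** We denote by $\zeta_n^\star$ the supremum of all $\zeta$ for which the error-free iteration (2) converges to $\bar x$, for all spaces $\mathbb H_1,\dots,\mathbb H_n$, all $\zeta$-contractive operators, all initial points and all schedules.

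**Definition 2 (Epochs).** An interval of integers is *complete* if, for every $i$, it contains both $r_{i,k}$ and $w_{i,k}$ for some $k$. An *epoch partition* of $\{0,\dots,\ell\}$ is a partition into consecutive nonempty intervals $I_N<\dots<I_1<I_0$ such that $I_1,\dots,I_{N-1}$ are complete. Epochs are thus numbered backwards from $\ell$.

## IV. Worst-Case Convergence Analysis

### A. Main results

The first result is explicit, and it allows a step-size.

**Proposition 1 (Explicit condition).** *Let Assumption 1 hold, and let $\mathcal T$ be $\zeta$-contractive with $\zeta\le1/(4\log_2(8n))$. Fix $\alpha\in(0,1]$, and replace the write in (2) by*
$$
x_i^\ell=(1-\alpha)x_i^{\ell-1}+\alpha\mathcal T_ix^{r_{i,k}}.
$$
*Then $x^\ell\to\bar x$.*

*Proof.* See Appendix A.

The next result is the main one. It has the optimal leading constant.

**Proposition 2 (Stability below the threshold).** *There are numbers $\Lambda_n=(2/\pi+o(1))\ln n$, depending only on $n$, with the following property. Let Assumption 1 hold, let $\mathcal T$ be $\zeta$-contractive, and let $\zeta\Lambda_n<\rho\le1$. Then, for every $\ell$ and every epoch partition, the iterates (2) satisfy*

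$$
\|x^\ell-\bar x\|^2\le\frac{6\Lambda_n}{(\rho-\zeta\Lambda_n)^2}\Big(\rho^{2N}\|x^0-\bar x\|^2+\sum_{j=0}^N\rho^{2j}\sum_{h\in I_j}\|e^h\|^2\Big).\tag{3}
$$

*Proof.* See Appendix B.

For the converse, define
$$
L_n=\frac1n\sum_{j=1}^n\frac1{\sin\frac{(2j-1)\pi}{2n}}=\frac2\pi\ln n+O(1).
$$

**Proposition 3 (Instability above the threshold).** *There is an orthogonal matrix $U\in\mathbb R^{n\times n}$ such that the following hold for $\mathcal T=\zeta U$.*

*(i) If $\zeta L_n>1$, there are $s\in(0,1)$ and $x^0\ne0$ for which error-free, delay-free cyclic updates give $x^{kn}=(-s^{-n})^kx^0$ for all $k$.*

*(ii) If $\zeta(L_n-2)>1$, then for every $\alpha\in(0,1]$ the iteration of Proposition 1 is unbounded for some initial point and some periodic delay-free schedule.*

*Proof.* See Appendix C.

**Corollary 1 (Sharp threshold).** *We have $1/\Lambda_n\le\zeta_n^\star\le1/L_n$. Hence $\zeta_n^\star\ln n\to\pi/2$.*

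*Proof.* By Assumption 1, epoch partitions can be chosen with $N\to\infty$ as $\ell\to\infty$. Apply (3) with $\rho<1$, and Proposition 3(i). ∎

### B. Discussion

*1) The proof idea and its antecedents.* We regard the whole trajectory as one signal. Applying $\mathcal T$ multiplies any energy $\sum_{s,t}c_{st}\|x^s-x^t\|^2$ with $c_{st}\ge0$ by at most $\zeta^2$. This observation is in the spirit of the multipliers of absolute stability theory [15]. The energy is also a sum over coordinates, and the schedule acts on each coordinate by a linear sample-and-hold map. It therefore suffices to find one energy for which all $n$ of these maps have norm about $(2/\pi)\ln n$.

For one sweep of a linear map, the logarithm comes from triangular truncation [11]–[13], and its effect on Gauss–Seidel methods is known [10]. Proposition 3 adapts the circulant computation of Mathias [13]. Proposition 1 uses Rademacher–Menshov chaining in its variational form [14]. For a general schedule, a direct use of these tools gives the logarithm of the *number of updates*, which is unbounded even within one epoch.

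The main new ingredient in Proposition 2 is a partition tree adapted to the schedule. It replaces the number of updates by $n$ and preserves the leading constant. Its splitting rule is borrowed from weight-balanced search trees [16].

*2) Why a common state and a fixed operator are needed.* If an agent may read different coordinates with different delays, the criterion of [2] applied to the example of Section III-A requires $\zeta<1/\sqrt n$.

Arbitrary changes of the operator, as in the online model of [1], have the same effect. Take scalar blocks and cyclic updates, and let $\mathcal T^\ell x$ be $\zeta\|x\|$ times the basis vector currently being updated. All these operators are $\zeta$-contractive and fix the origin. Starting from $(1,\dots,1)$, the iterates diverge when $\zeta\sqrt n>1$.

*3) Finite $n$.* The $o(1)$ term in $\Lambda_n$ decays slowly, so Proposition 1 is the better convergence test for moderate $n$. For $n=10^6$ our results give $0.010<\zeta_n^\star<0.103$, while the maximum norm condition gives $0.001$. For $n=2$, the maximum norm condition and Proposition 3 give $\zeta_2^\star=1/L_2=1/\sqrt2$. We do not know whether $\zeta_n^\star=1/L_n$ for every $n$.

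## V. High Probability Convergence Analysis

We now return to (1). Let $u_i^\ell\in\{0,1\}$ indicate that coordinate $i$ is updated at iteration $\ell$.

**Assumption 2 (Stochastic framework).** The vectors $u^\ell$ are i.i.d., with $\underline p:=\min_i\mathbb P[u_i^\ell=1]>0$. The error sequence is independent of $\{u^\ell\}$, and $\|e^\ell\|^2\sim\mathrm{subW}(\theta,\nu^2)$ for every $\ell$. The point $x^0$ is deterministic.

The errors may be biased and dependent over time.

**Proposition 4 (High probability threshold).** *Let Assumption 2 hold and let $\delta\in(0,1)$.*

*(i) Let $\mathcal T$ be $\zeta$-contractive with $\zeta\Lambda_n<\rho<1$. Set $t=\log_2(2/\delta)$ and $B=1+\lceil\ln(2n)/\underline p\rceil$. For each $\ell$, with probability at least $1-\delta$,*

$$
\|x^\ell-\bar x\|\le\frac{\sqrt{6\Lambda_n}}{\rho-\zeta\Lambda_n}\left(\rho^{(0.4\lfloor\ell/B\rfloor-t)_+}\|x^0-\bar x\|+\nu\sqrt{8B\,t^\theta\Big(t+\frac1{1-\rho}\Big)}\right).
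$$

*(ii) Let $\zeta L_n>1$, and suppose that each coordinate has positive probability of being updated alone. Then there are a linear $\zeta$-contraction, an initial point and constants $a,c>0$, all independent of $\delta$, such that without additive errors*
$$
\sup_\ell\mathbb P\big[\|x^\ell-\bar x\|\ge c\,\delta^{-a}\big]>\delta .
$$

*Proof.* See Appendix D.

Part (i) needs no hypothesis on expansion factors. Its dependence on the confidence level is $\log^{(\theta+1)/2}(2/\delta)$, compared with $\log^{\theta+1}(2/\delta)$ in [1, Proposition 3]. Part (ii) shows that, above the threshold, some additional hypothesis such as the one in [1] is unavoidable.

## Appendix A: Proof of Proposition 1

Translate so that $\bar x=0$, and fix a horizon $\ell$. We consider signals $v$ on $\{-1,0,\dots,\ell\}$ with $v^{-1}=0$. Set $\eta=1/\ln(8n)<1/2$ and

$$
V_m(v)=\max_{t_0\le\dots\le t_m}\Big(\sum_{j=1}^m\|v^{t_j}-v^{t_{j-1}}\|^2\Big)^{1/2},\qquad |v|=\sup_{m\ge1}m^{-\eta}V_m(v).
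$$

Then $|\cdot|$ is a finite norm, and the signal $y^t=\mathcal Tx^t$ satisfies $|y|\le\zeta|x|$.

Let $\sigma_1,\dots,\sigma_n$ be nondecreasing maps of the time set into itself that fix $-1$, and put $(Sy)_i^t=y_i^{\sigma_i(t)}$. Given $t_0\le\dots\le t_m$, list the at most $2nm$ points $\sigma_i(t_j)$ in increasing order. Repeat the last point until the list has $2^D\le4nm$ gaps.

Each interval $[\sigma_i(t_{j-1}),\sigma_i(t_j)]$ is a union of non-overlapping dyadic intervals of this list, with at most two from each level. For a fixed $i$, no dyadic interval is used twice. Summing squares over $i$ and $j$, the level with $2^d$ intervals therefore contributes at most $2V_{2^d}(y)^2$. Minkowski's inequality gives

$$
V_m(Sy)\le\sqrt2\sum_{d=0}^DV_{2^d}(y)\le\sqrt2\,\frac{(8nm)^\eta}{2^\eta-1}|y|\le\sqrt2\,\mathrm e\log_2(8n)\,m^\eta|y|.
$$

Hence $|Sy|\le0.97|x|$.

Keep $x$ and $y$ fixed, and retain each read–write pair independently with probability $\alpha$. Let $\sigma_i(t)$ be the read time of the last retained pair of coordinate $i$ written by time $t$, or $-1$ if there is none. Let $d_i^t=x_i^0$ if $t\ge0$ and there is none, and $d_i^t=0$ otherwise.

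The signal $\mathbb E[Sy+d]$ obeys the same recursion as $x$, so it equals $x$. Each $d_i$ changes at most twice, so $|d|\le\sqrt2\|x^0\|$. By convexity,
$$
|x|\le0.97|x|+\sqrt2\|x^0\|.
$$
Thus $|x|\le C$, with $C$ independent of $\ell$.

If $x$ has increments of norm at least $\varepsilon$ on $m$ disjoint intervals, then $\varepsilon\sqrt m\le Cm^\eta$. Since $\eta<1/2$, this bounds $m$. So $\{x^\ell\}$ is a Cauchy sequence. Passing to the limit along the writes of each coordinate shows that its limit is the fixed point. ∎

## Appendix B: Proof of Proposition 2

### A. A local energy

**Lemma 1.** *For each $b\ge2$ there are coefficients $c_{st}\ge0$ and a number $g=g(b)\ge1$, with $g=(1/\pi+o(1))\ln b$, such that in any Hilbert space the seminorm*
$$
\phi(v_1,\dots,v_b)=\Big(\sum_{s<t}c_{st}\|v_s-v_t\|^2\Big)^{1/2}
$$
*satisfies:*

*(a) $\|v_s-v_b\|\le\sqrt g\,\phi(v)$ for all $s$;*

*(b) $\phi(0,\dots,0,z,\dots,z)\le\sqrt g\,\|z\|$, wherever the step is placed.*

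*Proof.* Let $P$ be the transition matrix of simple random walk on $\mathbb Z/2b\mathbb Z$, and set
$$
F(f)=\langle f,(2I-2P)^{1/2}f\rangle .
$$
By the binomial series, this square root is symmetric, annihilates constants and has nonpositive off-diagonal entries. So $F$ is a nonnegative combination of the terms $\|f(s)-f(t)\|^2$.

Let $F_0(v)$ be the minimum of $F(f)$ subject to $f(s)=v_s$ for $1\le s\le b$. It is again a nonnegative combination of squared differences. Indeed, the free variables can be eliminated one at a time using

$$
\min_z\sum_sc_s\|z-v_s\|^2=\sum_{s<t}\frac{c_sc_t}{\sum_hc_h}\|v_s-v_t\|^2 .
$$

For a scalar function $\psi$ with unitary Fourier transform $\hat\psi$, set
$$
|\psi|_*^2=\sum_{k=1}^{2b-1}\frac{|\hat\psi(k)|^2}{2\sin(\pi k/2b)} .
$$
Parseval's identity gives $F(f)=|f-f(\cdot-1)|_*^2$ for scalar $f$. Together with Cauchy–Schwarz, it also gives
$$
\Big\|\sum_s\psi(s)f(s)\Big\|\le|\psi|_*\sqrt{F(f)}\qquad\text{whenever }\sum_s\psi(s)=0.
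$$

A point mass has $|\psi|_*^2=\gamma$, where
$$
\gamma=\frac1{2b}\sum_{k=1}^{2b-1}\frac1{2\sin(\pi k/2b)}=\frac1\pi\ln b+O(1).
$$
A uniform distribution on $b$ points has $|\psi|_*^2\le1/(2b\sin(\pi/2b))\le1$. The difference of the two therefore has $|\psi|_*\le\sqrt\gamma+1$. This has two consequences.

First, $\|v_s-\frac1b\sum_tv_t\|\le(\sqrt\gamma+1)\sqrt{F_0(v)}$.

Second, a unit step has $F_0\le(\sqrt\gamma+1)^2$. To see this, extend it by $f(b+s)=1-s/b$ for $1\le s\le b$. The increments of $f$ are then a point mass minus a uniform distribution.

Finally, define
$$
\phi(v)^2=F_0(v)+\frac1b\sum_s\|v_s-v_b\|^2,\qquad g=(\sqrt\gamma+1)^2+1.
$$
The added term is at least $\|\frac1b\sum_tv_t-v_b\|^2$, so Cauchy–Schwarz gives (a). It is at most $1$ on a unit step, which gives (b). ∎

From now on we fix

$$
b=24+2\lceil(\ln n)^{1/4}\rceil,\qquad K=2+\Big\lfloor\frac{\ln(12n)}{\ln(b/24)}\Big\rfloor,\qquad\Lambda_n=2gK+6gb\sqrt K .
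$$

Then $gK=(1/\pi+o(1))\ln n$ and $gb\sqrt K=o(\ln n)$, so $\Lambda_n$ has the stated asymptotics.

### B. A tree adapted to the schedule

The *marks* of coordinate $i$ are the integers that are read or write times of $i$. For an interval $J$, let $O_i(J)$ consist of the first three and the last three marks of $i$ in $J$, or all of them if there are fewer. We call these the *outer marks* of $J$. An outer mark of $J$ is also an outer mark of every subinterval containing it.

**Lemma 2.** *Every finite interval of integers is the root of a tree of intervals with the following properties.*

*(a) The leaves are singletons. Every other vertex is partitioned into its children, which number between $2$ and $b$.*

*(b) Let $J_1\supset\dots\supset J_m$ be a downward path, and suppose that for some $i$ we have $J_{h+1}\cap O_i(J_h)\ne\emptyset$ for all $h<m$. Then $m\le K$.*

*Proof.* We build the tree from the root, assigning an *age* $a_i(J)$ to each coordinate and vertex. All ages are $0$ at the root. For a child $J'$ of $J$, set $a_i(J')=a_i(J)+1$ if $J'$ meets $O_i(J)$, and $a_i(J')=0$ otherwise.

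Put $\beta=b/24>1$. Let $\mu_J$ be the measure obtained by placing, for each $i$, a mass $\beta^{a_i(J)}$ at every point of $O_i(J)$. We maintain the invariant
$$
\mu_J(J)\le12n\qquad\text{at every non-singleton vertex.}
$$
It holds at the root, whose mass is at most $6n$.

To split $J$, scan it from left to right. Select a point whenever the mass accumulated since the last selection, including the current point, exceeds $24n/b$. Fewer than $b/2$ points are selected in this way. Also select $\max J$. The children are the selected singletons and the maximal intervals of unselected points. This gives (a).

A non-singleton child $J'$ has $\mu_J(J')\le24n/b$. Coordinates of age $0$ in $J'$ contribute at most $6n$ to $\mu_{J'}(J')$. The others contribute at most $6\beta\mu_J(J')\le6n$. So the invariant is preserved.

For a path as in (b) with $m\ge2$, the vertex $J_{m-1}$ is not a singleton, contains a mark of $i$, and has age at least $m-2$. Hence $\beta^{m-2}\le12n$, which gives $m\le K$. ∎

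### C. The energy of a trajectory

Translate so that $\bar x=0$. Apply Lemma 2 to each epoch $I_j$, obtaining a forest, and give each vertex $J\subseteq I_j$ the weight $\omega_J=\rho^j$.

Let $v$ be a signal on $\{0,\dots,\ell\}$, and set $v^{-1}=0$. For a non-leaf $J$, list the values of $v$ at the right endpoints of its children, in order. Repeat the last value until the list has length $b$, and let $[v]_J$ be $\phi$ of this list. For leaves put $[v]_J=0$. Define

$$
\mathcal E(v)^2=\sum_J\omega_J^2[v]_J^2+\sum_{j=0}^N\rho^{2j}\|v^{\max I_j}\|^2 .
$$

Then $\mathcal E$ is a seminorm. Since $c_{st}\ge0$ and $\mathcal T0=0$,

$$
\mathcal E(x)^2=\sum_i\mathcal E(x_i)^2,\qquad\mathcal E(\mathcal Tx)\le\zeta\,\mathcal E(x),\qquad\|x^\ell\|\le\mathcal E(x).\tag{4}
$$

For a vertex $A$ with parent $J$, put $\nabla_Av=v^{\max A}-v^{\max J}$. For a root $A$, put $\nabla_Av=v^{\max A}$. Telescoping and Lemma 1(a) give

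$$
v^s=\sum_{A\ni s}\nabla_Av,\qquad v^{\max J}=\sum_{A\supseteq J}\nabla_Av,\qquad\sum_A\omega_A^2\|\nabla_Av\|^2\le bg\,\mathcal E(v)^2.\tag{5}
$$

The first identity also holds for $s=-1$.

### D. Counting vertices

Fix a coordinate and drop its index. Set $r_0=w_0=-1$, which is not counted as a mark. For integers $s,t$, let $\mathrm{sep}(s,t)$ be the set of vertices that contain $s$ but not $t$. It is either empty or a downward path ending at $\{s\}$. We use two facts.

**(S1)** *If $s$ is a mark or $-1$, and at most two marks lie strictly between $s$ and $t$, then $|\mathrm{sep}(s,t)|\le K$.*

Indeed, $s$ is an outer mark of every vertex of this path, so Lemma 2(b) applies.

**(S2)** *Let $J$ be a vertex and $t\in O(J)$. Let $s\notin J$ be a mark or $-1$, with at most two marks strictly between $s$ and $J$. Then $|\mathrm{sep}(s,t)|\le K$ and $|\mathrm{sep}(t,s)|\le K$.*

To prove this, suppose that $s$ lies to the left of $J$; the other case is symmetric. A vertex in $\mathrm{sep}(s,t)$ is disjoint from $J$, so $s$ is among its last three marks. This gives the first bound.

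The path $\mathrm{sep}(t,s)$ passes through $J$. For a vertex of this path strictly above $J$, the first mark of $J$ is among its first three marks, and belongs to the next vertex. From $J$ downwards, $t$ is an outer mark. So Lemma 2(b) applies to the whole path, which gives the second bound.

For a non-leaf $J$ whose writes are $w_p,\dots,w_q$, with $1\le p\le q$, define
$$
\mathcal P(J)=\mathrm{sep}(r_{p-1},r_q)\cup\mathrm{sep}(r_q,r_{p-1}).
$$
For all other vertices put $\mathcal P(J)=\emptyset$.

**Lemma 3.** *Each $\mathcal P(J)$ has at most $2K$ elements. Each vertex belongs to $\mathcal P(J)$ for at most $2K$ vertices $J$.*

*Proof.* The point $r_{p-1}$ lies to the left of $J$, and only the marks $w_{p-1},r_p$ can lie in between. If $r_q\in J$, only $w_q,r_{q+1}$ can follow it in $J$. Then $r_q\in O(J)$ and (S2) applies. If $r_q\notin J$, then $p=q$ and (S1) applies. This proves the first claim.

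For the second claim, a vertex $A$ containing no read lies in no $\mathcal P(J)$. Otherwise let its reads be $r_a,\dots,r_c$. The identity

$$
\mathbf 1_{a\le q\le c}-\mathbf 1_{a\le p-1\le c}=\mathbf 1_{p\le a\le q}-\mathbf 1_{p\le c+1\le q}
$$

shows that $A\in\mathcal P(J)$ only if $J$ contains exactly one of $w_a$ and $w_{c+1}$.

The point $w_{c+1}$ lies to the right of $A$, and only $w_c,r_{c+1}$ can lie in between. If $w_a\in A$, only $w_{a-1},r_a$ can precede it in $A$, so (S2) applies. If $w_a\notin A$, then $a=c$ and (S1) applies. In both cases there are at most $2K$ such vertices $J$. ∎

### E. The sample-and-hold map

Let $k(s)$ be the number of writes $w_k\le s$ with $k\ge1$, and define $(Sy)^s=y^{r_{k(s)}}$.

**Lemma 4.** *For every signal $y$, we have $\mathcal E(Sy)\le(\Lambda_n/\rho)\,\mathcal E(y)$.*

*Proof.* If $J$ contains no write, then $[Sy]_J=0$. So let $J$ be a non-leaf with writes $w_p,\dots,w_q$.

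Let $\mathcal K(J)$ be the set of $k\ge1$ for which $J$ is the smallest vertex containing both $w_k$ and $w_{k+1}$. These sets are pairwise disjoint, and each has fewer than $b$ elements. The list defining $[Sy]_J$ consists of consecutive constant runs:

- a possibly empty initial run with value $y^{r_{p-1}}$;
- one run with value $y^{r_k}$ for each $k\in\mathcal K(J)$;
- a final run with value $y^{r_q}$.

By Lemma 1(b), the indicator of an initial or final run has $\phi\le\sqrt g$. The indicator of any run has $\phi\le2\sqrt g$. We claim that

$$
[Sy]_J\le\sqrt g\sum_{A\in\mathcal P(J)}\|\nabla_Ay\|+2\sqrt{gb}\,\Big(\sum_{k\in\mathcal K(J)}\|y^{r_k}-y^{\max J}\|^2\Big)^{1/2}.\tag{6}
$$

If $p=q$, the list has at most one step, of size $y^{r_q}-y^{r_{p-1}}$, and (6) follows from (5).

If $p<q$, subtract $y^{\max J}$ from the list and estimate the runs separately. In this case $r_q\in J$ and $r_{p-1}\notin J$. By (5), the differences $y^{r_q}-y^{\max J}$ and $y^{r_{p-1}}-y^{\max J}$ are signed sums of $\nabla_Ay$ over two disjoint subsets of $\mathcal P(J)$. This proves (6).

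To sum these estimates we use the following form of Cauchy–Schwarz. Suppose that each nonnegative quantity $X_m$, with weight $\omega_m$, is bounded by a sum of at most $R$ nonnegative terms $Y_A$. Suppose also that each $A$ is used at most $C$ times, and that $\omega_m\le\omega_A/\rho$ whenever it is used. Then

$$
\Big(\sum_m\omega_m^2X_m^2\Big)^{1/2}\le\frac{\sqrt{RC}}\rho\Big(\sum_A\omega_A^2Y_A^2\Big)^{1/2}.\tag{7}
$$

The weight condition holds in every application below. Indeed, terms from epoch $I_j$ involve only indices $k(\min I_j-1)\le k\le k(\max I_j)$. The preceding epoch, if there is one, is either complete or the earliest. So the corresponding reads and writes lie in $I_j\cup I_{j+1}\cup\{-1\}$.

There are four contributions to $\mathcal E(Sy)$. We bound each as a multiple of $\mathcal E(y)/\rho$.

*1) Main part of the first sum in (6).* The set $\mathcal P(J)$ consists of at most two paths. Remove the top vertex of each. Every remaining $A$ has its parent $A'$ in $\mathcal P(J)$, these parents are distinct, and $\|\nabla_Ay\|\le\sqrt g\,[y]_{A'}$. This part of (6) is therefore at most $g\sum_{A'\in\mathcal P(J)}[y]_{A'}$. By Lemma 3, (7) applies with $R=C=2K$. The resulting factor is $2gK$.

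*2) The top vertices.* Apply (7) with $Y_A=\|\nabla_Ay\|$, $R=2$ and $C=2K$, and then use (5). The factor is $2g\sqrt{bK}$.

*3) The second sum in (6).* For $k\in\mathcal K(J)$, a vertex contains $J$ exactly when it contains both $w_k$ and $w_{k+1}$. By (5), $y^{r_k}-y^{\max J}$ is therefore a signed sum of $\nabla_Ay$ over a subset of
$$
\mathrm{sep}(r_k,w_{k+1})\cup\mathrm{sep}(w_k,r_k).
$$
This union has at most $2K$ elements by (S1). A vertex belongs to it for at most three values of $k$, since $r_k$ must be one of its last two reads or $w_k$ must be its first write. Apply (7), indexed by $k$, with $R=2K$ and $C=3$, and then use (5). The factor is $2gb\sqrt{6K}$.

*4) The epoch endpoints.* Let $k=k(\max I_j)$. Every vertex containing $r_k$ lies in $\mathrm{sep}(r_k,w_{k+1})$. So $(Sy)^{\max I_j}=y^{r_k}$ is a sum of at most $K$ terms $\nabla_Ay$. Each vertex is used by at most two epochs. By (7) and (5), the factor is $\sqrt{2Kbg}$.

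Since $b\ge26$ and $g\ge1$, the four factors sum to at most $2gK+6gb\sqrt K=\Lambda_n$. ∎

### F. Errors and conclusion

For the fixed coordinate $i$, put $\xi_0=x_i^0$, $\xi_k=e_i^{w_k}$ for $k\ge1$, and $d_i^s=\xi_{k(s)}$. Give $\xi_k$ the weight $\omega_k=\rho^j$ if $w_k\in I_j$, and give $\xi_0$ the weight $\omega_0=\rho^N$. The decomposition into runs gives

$$
[d_i]_J\le\sqrt g\,(\|\xi_{p-1}\|+\|\xi_q\|)+2\sqrt{gb}\,\Big(\sum_{k\in\mathcal K(J)}\|\xi_k\|^2\Big)^{1/2}.
$$

By (S1), a given write is the first write of at most $K$ vertices and the last write of at most $K$ vertices. As above, $\xi_k$ occurs only in terms from its own epoch and the following one, where $\xi_0$ is assigned to $I_N$. Therefore

$$
\mathcal E(d_i)\le\frac{2\sqrt{gK}+2\sqrt{gb}+\sqrt2}{\rho}\Big(\sum_{k=0}^{k(\ell)}\omega_k^2\|\xi_k\|^2\Big)^{1/2}.
$$

The square of the numerator is at most $3(4gK+4gb+2)\le6\Lambda_n$. Let $M$ denote the expression in large parentheses in (3). Summing over $i$ gives $\mathcal E(d)\le\sqrt{6\Lambda_nM}/\rho$.

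Let $y^s=\mathcal Tx^s$. Iteration (2) states that $x_i=S_iy_i+d_i$, where $S_i$ is the sample-and-hold map of coordinate $i$. The same forest serves all coordinates. Hence Lemma 4 and (4) give

$$
\mathcal E(x)\le\frac{\zeta\Lambda_n}\rho\,\mathcal E(x)+\frac{\sqrt{6\Lambda_nM}}\rho .
$$

The energy is a finite sum, so we may rearrange. Using $\|x^\ell\|\le\mathcal E(x)$ yields (3). ∎

## Appendix C: Proof of Proposition 3

Let $Z(x_1,\dots,x_n)=(-x_n,x_1,\dots,x_{n-1})$. This matrix is orthogonal, and its eigenvalues are the roots of $\lambda^n=-1$.

Let $f(z)=\sum_{m=1}^na_mz^m$ be the polynomial with $f(\lambda)=(\lambda-1)/|\lambda-1|$ at these roots. Its coefficients are
$$
a_m=\frac1n\sum_\lambda f(\lambda)\lambda^{-m}.
$$
They are real by conjugate symmetry, and $|a_m|\le1$. The matrix $U=f(Z)$ is real and normal with eigenvalues of modulus one, so it is orthogonal. Its entries are
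$$
U_{ij}=a_{i-j}\quad(j<i),\qquad U_{ij}=-a_{n+i-j}\quad(j\ge i).
$$
Since $\sum_{m=1}^n\lambda^{-m}=2/(\lambda-1)$, we have
$$
f(1)=\frac1n\sum_\lambda\frac2{|\lambda-1|}=L_n .
$$

*(i)* In the cyclic schedule, coordinate $i$ is written at the times $t=kn+i$, $k\ge0$. Denote the value written by $(-1)^kz_t$, and put $x_i^0=-z_{i-n}$. By the formula for $U_{ij}$, the iteration becomes
$$
z_t=\zeta\sum_{m=1}^na_mz_{t-m}.
$$
Since $f(0)=0$ and $\zeta f(1)>1$, there is $s\in(0,1)$ with $\zeta f(s)=1$. Then $z_t=s^{-t}$ solves the recursion, which proves (i).

*(ii)* Update each coordinate $R$ times in succession before moving to the next. We have $U_{ii}=-a_n$ and $|1-\alpha-\alpha\zeta a_n|<1$. So, as $R\to\infty$, the matrix of one sweep converges to the sweep matrix described by
$$
(1+\zeta a_n)z_t=\zeta\sum_{m=1}^{n-1}a_mz_{t-m}.
$$
The hypothesis gives $\zeta(L_n-a_n)>1+\zeta a_n>0$. This recursion therefore also has a solution $s^{-t}$ with $s\in(0,1)$, and the limiting matrix has spectral radius greater than one. By continuity of the spectral radius, the same holds for some finite $R$. ∎

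## Appendix D: Proof of Proposition 4

*(i)* Almost surely, every coordinate is updated infinitely often, so Assumption 1 holds. Cut $\{0,\dots,\ell\}$ backwards from $\ell$ into blocks of $B$ times, numbered $0,\dots,m_0$, where $m_0=\lfloor\ell/B\rfloor$. Block $m_0$ may be shorter.

The blocks with $m<m_0$ are complete independently of one another. Each is complete with probability at least $1-n(1-\underline p)^{B-1}\ge1/2$. Let $N_m$ be the number of complete blocks among $0,\dots,m-1$. Assigning block $m$ to epoch $N_m$ defines an epoch partition with $N=N_{m_0}$.

The sequence $(4/3)^m2^{-N_m}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-\delta/2$,
$$
N_m\ge(0.4m-t)_+\qquad\text{for all }m\le m_0 .
$$
On this event, the total weight of the errors in (3) satisfies
$$
W\le B\sum_m\rho^{2N_m}\le B\Big(2.5t+1+\frac1{1-\rho^{0.8}}\Big)\le4B\Big(t+\frac1{1-\rho}\Big).
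$$

Conditionally on the activations, the weighted sum of squared errors is $\mathrm{subW}(\theta,\nu^2W)$. By Markov's inequality for the moment of order $t$, it exceeds $2\nu^2Wt^\theta$ with probability at most $2^{-t}=\delta/2$. Substituting both bounds into (3) and taking square roots proves (i).

*(ii)* Take $\mathcal T$, $x^0$ and $s$ from Proposition 3(i). Let $p_0\in(0,1)$ be the smallest probability that a given coordinate is updated alone, and define $a>0$ by $s=p_0^a$.

Let $k\ge0$ be the largest integer with $p_0^{kn}>\delta$. With probability greater than $\delta$, the first $kn$ updates follow the cyclic order. On this event, since $p_0^{(k+1)n}\le\delta$,
$$
\|x^{kn}\|=s^{-kn}\|x^0\|\ge s^n\|x^0\|\,\delta^{-a}.
$$
This proves (ii) with $c=s^n\|x^0\|$. ∎
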